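# Level Set Estimation under Non-Gaussian Noise: Tight Worst-case Accuracy of TRLSE and the Straddle Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set estimation (LSE) uses noisy evaluations to decide where an unknown function lies above a threshold. Under a Gaussian process prior and Gaussian noise, the trust-region algorithm TRLSE has accuracy $O(\sqrt{\gamma/N})$ outside its regions after $N$ global queries, where $\gamma$ bounds the information gain. We determine what happens when the prior and the noise variance are correct but the i.i.d. noise is not Gaussian. Suppose that shifting the noise by $s$ moves its law a squared Hellinger distance of order $|s|^\alpha$. With at most $2N$ evaluations and $1\ll\gamma\ll N$, the best confidence parameter then gives accuracy of order $\sqrt\gamma\,(\gamma/N)^{\alpha/4}$ in the worst case over priors. In this sense Student noise is easier than uniform noise, and noise with an atom admits no vanishing guarantee. The upper bound follows from a dimension-free error bound for arbitrary adaptive sampling. The lower bounds use a dimension that grows with $N$. They cover TRLSE with $N$ regions, the Straddle heuristic with a slightly inexact optimizer, and, for $\pm1$ noise, the exact Straddle heuristic.

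## 1 Introduction

A threshold $h$ divides the domain of a black-box function $f$ into a *superlevel* set, where $f\ge h$, and a *sublevel* set, where $f<h$. Active LSE methods fit a Gaussian process (GP) to past evaluations and choose the next one by maximizing an *acquisition function* (AF).

Ngo et al. (2026) introduced TRLSE for high-dimensional problems. They assume that $f$ is drawn from the GP prior and that the noise is Gaussian. They prove that a point outside the trust regions (TRs) is classified with accuracy $O(\beta\sqrt{\gamma_N/N})$, where the confidence parameter $\beta$ can be a constant. The dimension enters only through the maximum information gain $\gamma_N$, which is what makes the bound attractive in high dimension.

They also raise the question of non-Gaussian noise. They state that sub-Gaussian noise needs only minor changes to the theorem, whereas heavy tails call for a robust surrogate.

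We show that the worst case is governed by the smoothness of the noise law rather than by its tails. An edge or an atom in that law reveals more about $f$ than the GP accounts for. An adaptive rule can react to this information, and the surrogate then becomes biased. The rates depend on the *order* $\alpha$ of the noise (Definition 3.1):

| Noise, centered and standardized | $\alpha$ | Worst-case accuracy | Vanishes when |
|---|---|---|---|
| Gaussian (Ngo et al., 2026) | 2 | $O(\sqrt{\gamma/N})$ | $\gamma=o(N)$ |
| Student with finite variance, Laplace | 2 | $\Theta(\gamma/\sqrt N)$ | $\gamma=o(N^{1/2})$ |
| Uniform, exponential, truncated Gaussian | 1 | $\Theta(\gamma^{3/4}/N^{1/4})$ | $\gamma=o(N^{1/3})$ |
| Any law with an atom | 0 | $\Theta(\sqrt\gamma)$ | never |

We make the following contributions:

1. We bound the standardized GP error under any adaptive rule and any i.i.d. centered noise of known finite variance. This gives the upper bounds in the table when the total budget is $O(N)$.
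2. We prove matching lower bounds on the actual classification error, for every $\beta$. They hold for TRLSE with $N$ regions and exact optimization, and for Straddle with a linear kernel and a suitable inexact optimizer.
3. For $\pm1$ noise, we construct problems with bounded information gain on which exact Straddle makes a constant error for all $\beta\le c\sqrt N$.
4. For smooth noise with Fisher information $J>1$, we find the exact leading term $2(J-1)\gamma$ of the worst-case squared standardized error.

## 2 Related Works

**Level Set Estimation.** The Straddle heuristic is due to Bryan et al. (2005). The Bayesian guarantees of Gotovos et al. (2013), Shekhar and Javidi (2019), Inatsu et al. (2024) and Ngo et al. (2026) assume Gaussian noise, under which the surrogate is the true posterior.

**Non-Gaussian Noise.** Srinivas et al. (2010) and Chowdhury and Gopalan (2017) allow bounded or sub-Gaussian noise by taking $\beta$ of order $\|f\|_k+\sqrt{\gamma_N}$, where $\|f\|_k$ is the reproducing kernel Hilbert space norm. Chowdhury and Gopalan (2019) treat heavy tails under the same norm assumption. This norm is almost surely infinite for a sample path of an infinite-rank GP. Our results identify what replaces it, and show that the replacement can be polynomially larger than $\sqrt{\gamma_N}$. Wynne et al. (2021) study misspecified likelihoods through the geometry of the design.

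**Bias from Adaptive Sampling.** The closest lower bound is that of Hamidi and Bayati (2020). They make linear Thompson sampling fail by adding up small biases over many coordinates, when the prior or the noise variance is wrong. Khamaru et al. (2021) and Lattimore (2023) prove frequentist lower bounds for regression with adaptive covariates.

We take from these works the idea of measuring many coordinates and then querying a combination of them. Here the prior and the first two noise moments are correct, and for $\alpha<2$ the resulting error exceeds the $\sqrt{\gamma_N}$ standard deviations familiar from that literature.

## 3 Methodology

### 3.1 Problem Definition

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $f\sim\mathcal{GP}(\mu_0,k)$ have continuous paths and $k(x,x)\le1$. The prior is known, and its mean need not be constant. An evaluation returns $y_t=f(x_t)+\eta_t$. The $\eta_t$ are i.i.d., independent of $f$, with mean 0 and variance 1.

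The surrogate uses the usual GP formulas with noise variance 1. We use the following notation:

- $\mu(x)$ and $\sigma(x)$: the current surrogate mean and standard deviation, given all data.
- $Z(x)=(f(x)-\mu(x))/\sigma(x)$: the standardized error, with $0/0=0$.
- $a(x)=\beta\sigma(x)-|\mu(x)-h|$: the Straddle AF.
- $\gamma_n=\sup\frac12\log\det(\mathbf I+\mathbf K)$, over kernel matrices $\mathbf K$ of $n$ points.

### 3.2 The Algorithms

*Straddle* repeatedly evaluates a maximizer of $a$ over $\mathcal X$.

*TRLSE* starts with $R$ regions of volume $V_{init}$, whose centroids are drawn uniformly from $\mathcal X$ and evaluated. Each iteration has three steps.

1. Each region is recentered at one of its points. Its volume is multiplied by $2/(1+e^{8\mathcal P-6})$, up to a cap. The penalty is $\mathcal P=\Phi(\beta|\bar l+\bar u-2h|/(\bar u-\bar l))$, where $\bar l$ and $\bar u$ are the extreme confidence bounds of a local GP over the region.
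2. Regions of volume below $V_{init}/2$ are replaced one at a time. The new centroid maximizes $a$ outside the current regions. It is evaluated, and the surrogate is updated.
3. One point inside the regions is evaluated.

We call the new centroids $\bar x_1,\bar x_2,\dots$ *global queries*. For Straddle, every query is global and there are no regions. An optimizer is *$\kappa$-efficient* if each global query attains at least $\kappa$ times the maximum. In our lower bound, the regions are cubes and the local GPs use the true prior.

### 3.3 The Order of a Noise Law

For a noise density $p$, put $H^2(s)=\int(\sqrt{p(z-s)}-\sqrt{p(z)})^2dz$.

**Definition 3.1.** The noise has *order* $\alpha\in(0,2]$ if it has a density and, for some $A\ge2$,
$$A^{-1}|s|^\alpha\le H^2(s)\le A|s|^\alpha\qquad\text{for }|s|\le1.$$
It has order 0 if it has an atom, in which case we set $A=2$.

The upper inequality extends to all $s$, since $H^2\le2$. This classification is classical (Ibragimov and Has'minskii, 1981). Finite Fisher information gives order 2. The uniform and exponential laws have order 1, and a gamma law of shape $\alpha<2$ has order $\alpha$.

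## 4 Theoretical Analysis

The proofs are in Appendix A.

### 4.1 Accuracy Definition

A point is assigned to the superlevel set when $\mu(x)\ge h$, and to the sublevel set otherwise.

**Definition 4.1.** A point $x$ is *$\epsilon$-accurate* if it is classified correctly or $|f(x)-h|\le\epsilon$. *Checkpoint $N$* is the moment when $\bar x_N$ has been selected but not evaluated. It is *admissible* if $a(\bar x_N)\le\frac1N\sum_{j\le N}a(\bar x_j)$, with each value computed at the time of selection.

Consider an admissible checkpoint under Gaussian noise. Theorem 4.3 of Ngo et al. (2026) says that a point outside the TRs is $\epsilon_N$-accurate with probability at least $\Phi(\beta)$, where
$$\epsilon_N=\frac\beta\kappa\sqrt{\frac{2\gamma_N}{N\log2}}.$$

### 4.2 Guarantee for Non-Gaussian Noise

**Theorem 4.2 (Error under adaptive sampling).** Let the noise have order $\alpha$. For every adaptive rule that stops within $n$ evaluations, and every point $x$, possibly chosen from the data,
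$$\mathbb E\,Z(x)^2\le\Psi:=8+5000A\,n\,(\gamma_n/n)^{\alpha/2}.$$
Only the upper inequality of Definition 3.1 is needed, and the case $\alpha=0$ holds for every noise law.

**Corollary 4.3 (Accuracy guarantee).** Run TRLSE or Straddle with a $\kappa$-efficient optimizer for at most $n$ evaluations, and fix $x$. The probability that checkpoint $N$ is reached and admissible, while $x$ is outside the TRs and not $\epsilon_N$-accurate, is at most $\Psi/\beta^2$.

In particular, let $n=2N$, $\gamma_{2N}\le\gamma$ and $1\le\gamma\le N$. A choice of $\beta$ depending only on $N,\gamma,\alpha,A,\delta$ makes this probability at most $\delta$, with
$$\epsilon_N=O\!\left(\kappa^{-1}\sqrt{A/\delta}\;\sqrt\gamma\,(\gamma/N)^{\alpha/4}\right).$$

**Proof sketch.** The difficulty is to control $f$ in a direction that depends on the data. We compare the experiment with one in which most evaluations reveal nothing and a few reveal $f(x_t)$ exactly. In that experiment the posterior is Gaussian. If $s_t$ is its standard deviation at $x_t$, revealing with probability about $s_t^\alpha$ keeps the relative entropy between the experiments under control. A determinant identity then bounds $\mathbb E\sum s_t^2$ by $O(\gamma_n)$.

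### 4.3 Matching Lower Bounds

**Theorem 4.4 (Lower bound for every $\beta$).** Fix a non-Gaussian noise law of order $\alpha$, and $\delta,\kappa\in(0,1)$. There are $c,C>0$ with the following property. Let $C\le\gamma\le cN$ and $\beta>0$, and consider either procedure:

- (a) Straddle with a suitable $\kappa$-efficient optimizer, which may use past data;
- (b) TRLSE with $R=N$, a suitable $V_{init}$, exact optimization and arbitrary tie-breaking.

Then there is a problem with $d\le N$ and $\gamma_{2N}\le\gamma$, and a fixed point $x^*$, such that with probability at least $1-\delta$:

1. checkpoint $N$ is reached within $2N$ evaluations and is admissible;
2. the first $N$ global queries have positive acquisition values;
3. at this checkpoint, $x^*$ is outside the TRs and is not $\epsilon$-accurate for $\epsilon=c\sqrt\gamma\,(\gamma/N)^{\alpha/4}$.

In case (a), the kernel is linear, the prior mean is affine and the domain is convex.

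Corollary 4.3 is therefore tight up to constants.

**Proof sketch.** The algorithm first evaluates many weak, independent *probes*. Because the noise is not Gaussian, these observations identify a direction in which the surrogate is wrong by about $\sqrt{N(\gamma/N)^{\alpha/2}}$ standard deviations. The algorithm then evaluates *relays*, which mix this direction with the value at $x^*$. The surrogate attributes a constant share of the discrepancy to $x^*$. In case (b), the TRs exclude every relay except those in the right direction.

For discrete noise, the failure needs neither TRs nor an inexact optimizer.

**Theorem 4.5 (Exact Straddle).** Let the noise be uniform on $\{-1,1\}$. There are absolute constants $c,C>0$ and, for each large $N$, a problem with $d=N+1$, $\gamma_N\le C$ and a fixed point $x^*$ with the following property. For any $0<\beta\le c\sqrt N$, run Straddle with exact optimization and arbitrary tie-breaking. Then $\max_x a(x)\le C\beta/\sqrt N$ throughout. Nevertheless, with probability tending to 1, $x^*$ is not $c$-accurate after $N$ evaluations.

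Admissibility is not claimed here. Its only role in the Gaussian proof is to bound $\max_x a(x)$, which the theorem bounds directly. By Theorem 4.2, a sufficiently large multiple of $\sqrt N$ is always a valid confidence parameter, so the range of $\beta$ has the optimal order.

### 4.4 The Leading Constant for Smooth Noise

**Theorem 4.6.** Suppose that $p$ is positive and $C^2$, and that $\psi=-p'/p$ satisfies $|\psi'|\le L$. Let $J=\mathbb E\psi(\eta)^2$. For rules and points as in Theorem 4.2,
$$\sqrt{\mathbb E\,Z(x)^2}\le\sqrt L+\sqrt{2(J-1)\gamma_n}.$$
If the noise is not Gaussian, the supremum of $\mathbb E Z(x)^2$ over problems with $\gamma_n\le\gamma$, rules and fixed points is $(2+o(1))(J-1)\gamma$, as $\gamma\to\infty$ and $\gamma/n\to0$.

Gaussian noise has $L=J=1$, and the bound is then exact. Standardized Student noise with three degrees of freedom has $L=4$ and $J=2$, which gives $2+\sqrt{2\gamma_n}$.

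### 4.5 Practical Considerations

Adding noise can improve the worst case. If an independent standard Gaussian is added to each observation, the rescaled noise satisfies $H^2(s)\le s^2/2$ by data processing. The information gain does not increase. Corollary 4.3 then gives $O(\gamma/\sqrt N)$ for every noise law, a polynomial improvement when $\alpha<2$.

Our lower bounds concern these adaptive procedures rather than all LSE algorithms. A non-adaptive design has $\mathbb EZ(x)^2\le1$ at each fixed point under any noise law. The hard problems also depend on $N$ and use non-constant prior means. They rule out better guarantees in terms of $N$ and the information gain, but not better rates for a fixed kernel in a fixed dimension.

## 5 Conclusion

The dimension-free guarantee of TRLSE does not carry over to sub-Gaussian noise. For non-Gaussian noise of order $\alpha$ and at most $2N$ evaluations, the tight worst-case replacement is $\sqrt\gamma(\gamma/N)^{\alpha/4}$. At a fixed confidence level, heavy tails with finite variance cost nothing further in the rate. Whether TRLSE with a bounded number of regions has the same worst case remains open.

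# Appendix A: Proofs of the Theoretical Results

## A.1 Proof of Theorem 4.2

Subtract the prior mean and condition on the rule's random seed. Write $\phi_x=k(x,\cdot)$ and $\phi_t=\phi_{x_t}$. If the rule stops early, pad it with evaluations having $\phi_t=0$. For a finite combination $u=\sum c_i\phi_{x_i}$, write $f[u]=\sum c_if(x_i)$.

Put $V_t=\mathbf I+\sum_{s\le t}\phi_s\otimes\phi_s$ and $u=V_n^{-1}\phi_x/\sigma(x)$, with $u=0$ if $\sigma(x)=0$. The GP formulas give
$$\|u\|^2\le\langle u,V_nu\rangle\le1,\qquad Z(x)=f[u]-\sum_t\eta_t\langle u,\phi_t\rangle.\tag{1}$$

The second term is controlled by a second-moment version of the usual self-normalized bound (Abbasi-Yadkori et al., 2011).

**Lemma A.1.** If $\xi_t=\xi(\eta_t)$ has mean zero, then $\mathbb E(\sum_t\xi_t\langle u,\phi_t\rangle)^2\le2\gamma_n\,\mathbb E\xi_1^2$.

*Proof.* Let $M_t=\sum_{s\le t}\xi_s\phi_s$. By (1), the square is at most $\langle M_n,V_n^{-1}M_n\rangle$. The operator $V_t\succeq V_{t-1}$ is determined before $\eta_t$, so
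$$\mathbb E\langle M_t,V_t^{-1}M_t\rangle\le\mathbb E\langle M_{t-1},V_{t-1}^{-1}M_{t-1}\rangle+\mathbb E\xi_1^2\;\mathbb E\frac{\sigma_t^2}{1+\sigma_t^2},$$
where $\sigma_t^2=\langle\phi_t,V_{t-1}^{-1}\phi_t\rangle$. Finally, $\sum\sigma_t^2/(1+\sigma_t^2)\le\sum\log(1+\sigma_t^2)\le2\gamma_n$. ∎

We now bound $\mathbb Ef[u]^2$. Apply Gram–Schmidt to $\phi_1,\dots,\phi_n,u$. Given the noise sequence, these are adaptively chosen exact measurements of a GP. The values of $f$ on the resulting unit vectors are therefore conditionally standard normal. By Cauchy–Schwarz, $\mathbb Ef[u]^2\le n+1$. With Lemma A.1, this proves the case $\alpha=0$.

For $\alpha>0$, we attach flags $B_t\in\{0,1\}$ to the evaluations. The rule does not see them. Let $m_t$ and $s_t$ be the mean and standard deviation at $x_t$ given by the *noise-free* GP formulas applied to $\{f(x_s):s<t,\ B_s=1\}$. Put
$$z_t=\frac{f(x_t)-m_t}{s_t},\qquad q_t=\min\{1,\,76A\,s_t^\alpha\}.$$
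If $s_t=0$, then $f(x_t)=m_t$ and we set $z_t=0$. With independent uniforms $U_t,U_t'$ on $[0,1]$, set $B_t=1$ exactly when
$$U_t\le q_t\quad\text{or}\quad U_t'>\frac{2p(y_t-m_t)}{p(y_t-f(x_t))}.$$

The next proof compares sequential sampling with volume sampling, in the manner of Deshpande and Vempala (2006).

**Lemma A.2.** $\mathbb E\sum_{t\le n}s_t^2\le2e\gamma_n$.

*Proof.* Let $I=\{t:U_t\le s_t^2\}$, so that $\mathbb E|I|=\mathbb E\sum s_t^2$. Every index in $I$ is flagged, because $s_t^2\le q_t$.

Condition on $f$, the noise and the $U_t'$. This fixes the design and its kernel matrix $\mathbf K$, while the $U_t$ remain independent uniforms.

Fix $F\subseteq[n]$. If $I$ agrees with $F$ before time $t$, then $s_t$ is at most the distance from $\phi_t$ to the span of $\{\phi_s:s\in F,\ s<t\}$. The product of the squared distances over $t\in F$ is $\det\mathbf K_F$. Hence $\Pr(I=F)\le\det\mathbf K_F$, and
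$$\mathbb Ee^{|I|}\le\sum_Fe^{|F|}\det\mathbf K_F=\det(\mathbf I+e\mathbf K)\le\det(\mathbf I+\mathbf K)^e\le e^{2e\gamma_n}.$$
Jensen's inequality finishes the proof. ∎

Russo and Zou (2016) bound selection bias by a change of measure to independent data. We instead change to a measure under which the flagged evaluations are exact.

**Lemma A.3.** $\mathbb Ef[u]^2\le4+6\,\mathbb E\sum_{t\le n}q_t$.

*Proof.* Let $z_{n+1}$ be the standardized residual of $f[u]$ given the flagged values, again computed by the noise-free formulas. Set $B_{n+1}=1$, and put
$$Y=\mathbb E\sum_{t\le n+1}B_tz_t^2,\qquad b=\mathbb E\sum_{t\le n}B_t.$$
Gram–Schmidt and Cauchy–Schwarz give $\mathbb Ef[u]^2\le Y$. The sum defining $Y$ is the squared norm of $f[\cdot]$ on a subspace of the span of $\phi_1,\dots,\phi_n,u$. Thus $Y\le n+1$ is finite.

*The reference law.* Let $P$ be the law of $(f,(B_t,y_t)_{t\le n})$. Define $Q$ using the same prior and the same rule, but with the following transition:

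- Draw $B_t$ as a Bernoulli variable with parameter $q_t$.
- If $B_t=0$, draw $y_t$ from $p_0=p(\cdot-m_t)$.
- If $B_t=1$, draw $y_t$ from its conditional law under $P$ given $f$, the past and $B_t=1$.

Under $Q$, the transitions depend on $f$ only through its flagged values. Each flagged $z_t$ is therefore conditionally standard normal or zero. A standard normal $z$ has $\mathbb Ee^{z^2/4}=\sqrt2<e^{1/2}$, so
$$\mathbb E_Q\exp\sum_{t\le n+1}B_t\left(z_t^2/4-1/2\right)\le1.$$
The Donsker–Varadhan inequality gives
$$Y\le4\,\mathrm{KL}(P\|Q)+2(b+1).\tag{2}$$

*One transition.* Condition on $f$ and the past. The two transitions coincide if $q_t\in\{0,1\}$, so assume $0<q_t<1$. Put $p_1=p(\cdot-f(x_t))$, $H_t=H(f(x_t)-m_t)$ and $\pi_t=P(B_t=1\mid f,\text{past})$. Then
$$H_t^2\le A s_t^\alpha|z_t|^\alpha\le q_t(1+z_t^2)/76.\tag{3}$$

Under $P$, the outcome $(B_t=0,y_t)$ has density $(1-q_t)\min(p_1,2p_0)$. Since $(p_1-2p_0)_+\le2(\sqrt{p_1}-\sqrt{p_0})^2$, we have
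$$q_t\le\pi_t\le q_t+2H_t^2.\tag{4}$$

Let $\ell(r)=r\log r-r+1$. Then $\ell(r\wedge2)\le((r\wedge2)-1)^2\le6(\sqrt r-1)^2$. The relative entropy of the transition is
$$(1-q_t)\int p_0\,\ell\!\left(\frac{p_1}{p_0}\wedge2\right)+q_t\,\ell\!\left(\frac{\pi_t}{q_t}\right)\le6H_t^2+\pi_t\frac{\pi_t-q_t}{q_t}\le\frac8{76}\pi_t(1+z_t^2),$$
where the last step uses (3) and (4).

*Summation.* We have $\mathbb E\pi_t(1+z_t^2)=\mathbb EB_t(1+z_t^2)$. The chain rule, (3) and (4) therefore give
$$\mathrm{KL}(P\|Q)\le\tfrac8{76}(b+Y),\qquad b\le\mathbb E\sum q_t+\tfrac2{76}(b+Y).$$
Substituting in (2) yields $b+Y\le\frac12(b+Y)+3\,\mathbb E\sum q_t+2$, which proves the lemma. ∎

By Jensen's inequality and Lemma A.2, $\mathbb E\sum q_t\le76An(2e\gamma_n/n)^{\alpha/2}$. Combining (1) with Lemmas A.1 and A.3 gives
$$\mathbb EZ(x)^2\le8+912An(2e\gamma_n/n)^{\alpha/2}+4\gamma_n.$$
This is at most $\Psi$, because $\gamma_n\le n$. ∎

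## A.2 Proof of Corollary 4.3

The deterministic part follows Ngo et al. (2026). Let $\bar\sigma_j^2$ be the surrogate variance at $\bar x_j$ given only the earlier global queries. Then $a(\bar x_j)\le\beta\bar\sigma_j$, and
$$\sum_{j\le N}\bar\sigma_j^2\le\sum_{j\le N}\frac{\log(1+\bar\sigma_j^2)}{\log2}\le\frac{2\gamma_N}{\log2}.$$
At an admissible checkpoint, Cauchy–Schwarz and $\kappa$-efficiency give $a(x)\le\epsilon_N$ outside the TRs.

If $x$ is misclassified and $|Z(x)|\le\beta$, then $|f(x)-h|\le a(x)$. Failure therefore requires $|Z(x)|>\beta$. Apply Markov's inequality and Theorem 4.2 to the run stopped at the checkpoint.

For the last claim, take $\beta^2=\Psi/\delta$, with $\gamma$ in place of $\gamma_n$. The constant term of $\Psi$ is absorbed because $N(\gamma/N)^{\alpha/2}\ge1$. ∎

## A.3 Proof of Theorem 4.4

In the remaining constructions $h=0$, and all variables named $\theta$ or $\zeta$ are independent standard normals. A *probe* is a point with value $\tau\theta_i$. After one observation $y_i=\tau\theta_i+\eta_i$, the surrogate gives $\theta_i$ variance $v$ and mean $\hat\theta_i$, where
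$$v=(1+\tau^2)^{-1},\qquad\lambda=\tau v,\qquad\hat\theta_i=\lambda y_i.$$
We write $\theta=(\theta_1,\dots,\theta_D)$, which excludes $\theta_0$.

Let $p_\tau$ be the density of $y_i$ and $J_\tau$ its Fisher information. This is the smoothed Fisher information studied by Gupta et al. (2022). Differentiating the convolution gives
$$\mathbb E[\theta_i\mid y_i]=-\tau\,\frac{p_\tau'(y_i)}{p_\tau(y_i)},\qquad\mathbb E\big(\mathbb E[\theta_i\mid y_i]\big)^2=\tau^2J_\tau.\tag{5}$$

**Lemma A.4 (A biased direction).** Fix a non-Gaussian noise law of order $\alpha$, and $\delta\in(0,1)$. There is $c_0>0$ such that, whenever $\tau$ is small enough and $D\tau^2$ is large enough, some continuous $g$ satisfies
$$\Pr\left(\langle\theta-\hat\theta,\mathbf g\rangle>c_0\sqrt{D\tau^\alpha}\,\|\mathbf g\|\right)\ge1-\delta,\qquad\mathbf g=(g(y_i))_{i\le D}.$$

*Proof. Case $\alpha=2$.* Some function $g(z)=\pm\sin\omega z$ or $\pm\cos\omega z$ has $b:=\mathbb E[g'(\eta)-\eta g(\eta)]>0$. Otherwise the characteristic function would solve $\varphi'(\omega)=-\omega\varphi(\omega)$, and the noise would be Gaussian. This is Stein's characterization.

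Gaussian integration by parts gives
$$\mathbb E(\theta_i-\hat\theta_i)g(y_i)=\tau\mathbb Eg'(y_i)-\lambda\mathbb Ey_ig(y_i)=(b+o(1))\tau.$$
Each term has variance at most 1. By Chebyshev's inequality, their sum exceeds $bD\tau/2$ except with probability $O(1/(D\tau^2))$. Since $\|\mathbf g\|\le\sqrt D$, this case is proved.

*Case $\alpha<2$.* Take $g(y)=\mathbb E[\theta_1\mid y_1=y]$ and put $\Delta=\tau^2J_\tau$. We first show that $\Delta\ge c\tau^\alpha$ for small $\tau$.

Suppose that the noise has an atom at $z_0$. Put $\chi=\tau^{-1}(y_1-z_0)\mathbf 1\{|y_1-z_0|\le\tau\}$. Since $|\chi|\le1$, dominated convergence gives
$$\sqrt\Delta\ge\mathbb E\theta_1\chi\longrightarrow\Pr(\eta=z_0)\,\mathbb E[\theta_1^2;|\theta_1|\le1]>0.$$

Suppose instead that $0<\alpha<2$. Convexity of the squared Hellinger distance gives $\|\sqrt p-\sqrt{p_\tau}\|_2^2\le\mathbb EH^2(\tau\theta_1)\le A\tau^\alpha$. Also $\|(\sqrt{p_\tau})'\|_2^2=J_\tau/4$. Let $K=(9A^2)^{1/\alpha}$. For $K\tau\le1$, the triangle inequality gives
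$$3\sqrt{A\tau^\alpha}\le H(K\tau)\le2\sqrt{A\tau^\alpha}+K\sqrt\Delta/2.$$
So $\Delta\ge c\tau^\alpha$ in both cases.

Now $\mathbb E\theta_ig(y_i)=\Delta$, and $\mathbb Eg(y_i)^4\le3$ by Jensen's inequality. Splitting at $\theta_i^2=16\log(1/\tau)$ and using Cauchy–Schwarz on the tail gives
$$\mathbb E\theta_i^2g(y_i)^2\le16\Delta\log(1/\tau)+O(\tau^2)=O(\Delta\log(1/\tau)).$$
When $D\tau^2\ge1$, Chebyshev's inequality gives $\langle\theta,\mathbf g\rangle>D\Delta/2$ except with probability $O(\tau^{2-\alpha}\log(1/\tau))\le\delta/3$.

By Markov's inequality, each of $\|\mathbf g\|^2\le3D\Delta/\delta$ and $\|\hat\theta\|^2\le3D\tau^2/\delta$ fails with probability at most $\delta/3$. Outside these three events,
$$\frac{\langle\theta-\hat\theta,\mathbf g\rangle}{\|\mathbf g\|}>\sqrt{\delta D\Delta/12}-\sqrt{3D\tau^2/\delta}.$$
The first term dominates for small $\tau$. ∎

Set $\tau^2=\gamma/N$. Let $g$ and $c_0$ be given by Lemma A.4 with failure probability $\delta/8$, and put $u=\mathbf g/\|\mathbf g\|$. Here and below, a zero vector is normalized to an arbitrary unit vector.

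A *relay* is a point with value $o+\rho(\theta_0+\langle\theta,u\rangle)$, where $o$ is a known offset. The target has value
$$f(x^*)=-2\epsilon+\tau\theta_0/8.$$

After $D$ probes, the surrogate treats $W=\theta_0+\langle\theta-\hat\theta,u\rangle$ as centered with variance $1+v$. After $j$ relay evaluations with noises $\eta_1',\dots,\eta_j'$, Gaussian conditioning gives
$$\sigma^2(\text{relay})=\frac{\rho^2(1+v)}{1+j\rho^2(1+v)},\qquad\hat\theta_0=\frac{j\rho^2W+\rho\sum_{t\le j}\eta_t'}{1+j\rho^2(1+v)}.\tag{6}$$

**Lemma A.5 (Moving the bias to the target).** Fix $r_0\in(0,1/2]$. Suppose that $D\ge N/6$ and $r_0\le j\rho^2\le1$. Put
$$\epsilon=\frac{r_0c_0}{200}\,\tau\sqrt{N\tau^\alpha}=\frac{r_0c_0}{200}\sqrt\gamma\,(\gamma/N)^{\alpha/4}.$$
If $\gamma$ and $N/\gamma$ are large enough, then $f(x^*)<-\epsilon$ and $\mu(x^*)>0$ with probability at least $1-\delta/2$.

*Proof.* By Chebyshev's inequality, each of $|\theta_0|$ and $|\rho\sum\eta_t'|$ exceeds $\sqrt{8/\delta}$ with probability at most $\delta/8$. The denominator in (6) is at most 3, and $N\tau^\alpha\ge\gamma$ is large. Together with Lemma A.4, this gives
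$$\hat\theta_0\ge\tfrac13\left(r_0c_0\sqrt{N\tau^\alpha/6}-2\sqrt{8/\delta}\right)>16\epsilon/\tau,\qquad|\theta_0|<8\epsilon/\tau.\qquad∎$$

In both constructions below, $k(x,x)\le\tau^2$ everywhere. Hence $\gamma_{2N}\le N\tau^2=\gamma$.

### Part (a)

Let $r_0=(1-\kappa)/4$ and $\rho=\tau/\sqrt2$. Choose an integer $m$ with $r_0\le(m-1)\rho^2\le2r_0$, and put $D=N-m\ge N/2$. Let $\mathcal X$ be the unit ball of $\mathbb R^{D+1}$ times $[-\Lambda,\Lambda]$, and set
$$f(z,o)=o+\tau\sum_{i=0}^Dz_i\theta_i,\qquad x^*=(e_0/8,-2\epsilon).$$
The maximum of $a$ always lies in $[0,\beta\tau]$.

The optimizer first returns the probes $(e_i,0)$, $1\le i\le D$, each with acquisition value $\beta\tau$. It then returns $m$ relays $((e_0+u)/\sqrt2,o)$, choosing $o$ so that the surrogate mean is zero. If the required offset is out of range, it returns an exact maximizer instead. For large $\Lambda$, this happens with probability at most $\delta/2$.

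For $\tau^2\le1-\kappa$, (6) shows that every selected relay has variance at least
$$\frac{\tau^2}{(1+\tau^2)(1+4r_0)}\ge\frac{\tau^2}{(2-\kappa)^2}\ge\kappa^2\tau^2.$$
The optimizer is thus $\kappa$-efficient. When the offsets stay in range, the acquisition values are positive and non-increasing, so checkpoint $N$ is admissible. Lemma A.5 with $j=m-1$ finishes this part.

### Part (b)

Let $r_0=1/2$ and $\rho=\tau/4$. Choose $m\equiv N\pmod3$ with $1/2\le(m-1)\rho^2\le1$, and put $D=(N-m)/3\ge N/6$.

We use a grid $\nu_1<\dots<\nu_G$, a small $\iota>0$ and a large $\Lambda$, all fixed at the end. For $\mathbf l\in[G]^D$, let $u_{\mathbf l}$ be the normalization of $(g(\nu_{l_i}/\lambda))_{i\le D}$.

**The prior.** The domain consists of the target and the following pieces.

| Piece | Indices | Value of $f$ |
|---|---|---|
| A solid box | none | $\Lambda+\tau\zeta_0$ |
| Probes | $i\le D$ | $\tau\theta_i$ |
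| Switches | $i\le D$, a sign $\pm$, $l\le G$ | $\frac\tau2\zeta_{i,\pm}-\frac{\beta\tau}8+\iota(\nu_l\theta_i-\nu_l^2/2)$ |
| Relays | $\mathbf l\in[G]^D$, $j\le m$, $o\in[-\Lambda,\Lambda]$ | $o+\rho(\theta_0+\langle\theta,u_{\mathbf l}\rangle)$ |

Switches with the same $(i,\pm)$ form a *group*.

**The geometry.** Use $d=2D+m+1\le N$ coordinates: one for each group, one for each $j$, and a final one. Put $r=G+1$ and $V_{init}=(2r)^d$, so that a new region is an $\ell_\infty$ ball of radius $r$. Write $l^+=l$ and $l^-=G+1-l$.

- Switch $(i,\pm,l)$ has coordinate $(i,\pm)$ equal to $r+l^\pm+1/2$. Its other coordinates are zero.
- Relay $(\mathbf l,j,o)$ has each coordinate $(i,\pm)$ equal to $l_i^\pm$. Of the next $m$ coordinates, the $j$th is $0.6r$ and the others are $-0.6r$. Its final coordinate is $o/\Lambda$.
- The box, the probes and the target are placed more than $2r$ from each other and from everything else.

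The region around switch $(i,\pm,l)$ contains its whole group and no other switch. It contains exactly those relays whose label $\mathbf l'$ has $(l_i')^\pm>l^\pm$. The regions around $(i,+,l)$ and $(i,-,l)$ therefore exclude exactly the relays with $l_i'\ne l$. The region around a relay contains all relays with the same $j$ and no other relay.

**The run.** Attach a separate noise variable to each initial evaluation, each probe, each group, and each successive relay evaluation. Fix these variables and the latent normals. We describe the run as $\iota\to0$ and $\Lambda\to\infty$. Apart from known offsets there are finitely many possible query sequences, so the estimates are uniform over tie-breaking.

*Initialization.* The box carries all the Lebesgue measure, so it contains the $N$ initial centroids almost surely. Their penalties tend to 1, and $2/(1+e^2)<1/2$. All $N$ regions are therefore replaced in the first iteration. TRLSE thus makes $N$ consecutive global queries, and each new region stays in place during the later ones. The box is never selected, since its acquisition value tends to $-\infty$.

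*Probes.* An unevaluated probe has $a=\beta\tau$. Switches, relays and the target have standard deviation below $\tau$. The first $D$ global queries are therefore the probes.

*Switches.* In a group that has not been evaluated,
$$a(i,\pm,l)=\tfrac38\beta\tau+\iota(\nu_l\hat\theta_i-\nu_l^2/2)+O(\iota^2).$$
Relays and the target have $a\le\sqrt2\beta\tau/4<3\beta\tau/8$. The next $2D$ queries therefore take one switch from each group. In both groups for $i$, the selected index $l_i$ is that of the grid point nearest to $\hat\theta_i$, which is almost surely unique. Only relays with this label $\mathbf l$ remain outside the regions.

*Relays.* The effect of the switch observations on the surrogate for $\theta$ vanishes as $\iota\to0$. Thus (6) holds in the limit, with $u_{\mathbf l}$ in place of $u$. For large $\Lambda$, some offset makes the surrogate mean of a relay zero. Its limiting acquisition value is at least $\beta\rho/\sqrt2>\beta\tau/8\ge a(x^*)$. The last $m$ queries are therefore relays.

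All selected acquisition values are positive, and the last is the smallest. Hence checkpoint $N$ is admissible. It is reached after $2N-1$ evaluations, and no region contains $x^*$.

**Choice of parameters.** As the grid becomes wider and finer, $u_{\mathbf l}\to u$ on the event of Lemma A.4, by continuity of $g$. The inequalities of Lemma A.5 are strict. We can therefore fix the grid, and then $\iota$ and $\Lambda$, so that the run behaves as described and both inequalities hold with probability at least $1-\delta$. ∎

## A.4 Proof of Theorem 4.5

**The prior.** Put
$$w=\frac{100}{\sqrt N},\qquad\tau=\sqrt2\,w,\qquad\rho=\frac w{\sqrt{vN}},\qquad b=\frac{100(1-10^{-7})}{\sqrt{8\pi}}\in(19.9,20).$$
The domain contains $N$ probes and a target with $f(x^*)=-0.005+w\theta_0$. It also contains relays $(F,\omega)\in\{0,1\}^N\times[1,2]$, where $F$ is viewed as a subset of $[N]$, with
$$f(F,\omega)=-\lambda(\rho|F|+\tau b)-\frac{\omega-1}2+\omega w\theta_0+\rho\sum_{i\in F}\theta_i+\rho\sqrt v\sum_{i\notin F}\zeta_i.$$
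For large $N$, all prior standard deviations are at most $3w$. This gives the stated bounds on $\gamma_N$ and $\max a$.

Assume $\beta<\sqrt N/1200$. Then every point with $a\ge0$ has $|\mu|<1/4$. Unevaluated probes will have $a=\beta\tau$, while evaluated probes and the target have $a<\beta\tau$. By symmetry, number the probes in the order of evaluation.

**A likely event.** Let $F_t=\{i\le t:y_i>1\}$, where $y_i$ is the observation of probe $i$. Let $T$ be the first time at which $\rho\sum_{i\in F_t}\theta_i>b$.

With probability tending to 1, $\max_{0\le i\le N}|\theta_i|\le\log N$. On this event, $y_i>1$ exactly when $\eta_i=1$ and $\theta_i>0$, and then $y_i-1=\tau\theta_i$. Since $\mathbb E[\theta_i;\eta_i=1,\theta_i>0]=1/\sqrt{8\pi}$, the law of large numbers gives
$$(N-T)w^2\to10^{-3},\qquad\rho\sum_{i\in F_T}\theta_i\to b$$
in probability. Also $\rho\sum_{i\notin F_T}\zeta_i\to0$ in probability. We work on an event of probability $1-o(1)$ on which these three statements hold with error $o(1)$.

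We show by induction that Straddle evaluates $T$ distinct probes, and afterwards only relays with set $F_T$.

**The surrogate.** Suppose that $t\le T$ probes have been evaluated, followed by $j$ relays $(F,\omega_1),\dots,(F,\omega_j)$ with $F=F_t$. Here $j=0$ unless $t=T$, and $jw^2\le0.002$.

Consider a relay $(F',\omega)$. Let $q$ be the number of unevaluated probes in $F'$, and put $\xi=|F\triangle F'|/N$. Given the probes alone, its mean is $M(F')-(\omega-1)/2$, where
$$M(F)=\lambda\tau\Big(\rho\sum_{i\in F}\theta_i-b\Big),\qquad M(F')\le M(F)-\rho\lambda q.$$
Almost surely, $M(F')<M(F)$ whenever $F'\ne F$. Given the probes, its covariances with the evaluated relays are
$$c_s=w^2(\omega\omega_s+1-\xi)\in[0,5w^2].$$

Let $\mathbf K$ be the covariance matrix of the evaluated relays given the probes. Let $\mathbf e$ list their observations minus their means given the probes. Each entry of $\mathbf e$ is $b\pm1+o(1)\in[18,22]$. The row sums of $\mathbf K$ are at most $0.01$, so the entries of $\mathbf r=(\mathbf I+\mathbf K)^{-1}\mathbf e$ lie in $[17,23]$.

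Put $\Sigma_0=w^2\sum r_s$ and $\Sigma_1=w^2\sum\omega_sr_s$. Then
$$17jw^2\le\Sigma_0\le0.046,\qquad\Sigma_0\le\Sigma_1\le2\Sigma_0,$$
and the surrogate is
$$\mu(F',\omega)=M(F')-\frac{\omega-1}2+\omega\Sigma_1+(1-\xi)\Sigma_0,$$
$$\sigma^2(F',\omega)=w^2(\omega^2+1)+q\rho^2\tau\lambda-\mathbf c^\top(\mathbf I+\mathbf K)^{-1}\mathbf c.$$

For $F'=F$, the mean decreases in $\omega$ at rate at most $1/2$, and $\mu(F,2)\le-1/4$. The variance increases at rate at least $2w^2-20jw^4\ge w^2$. Consequently:

$(\ast)$ Raising $\omega$ so that $\mu(F,\omega)$ falls by $\Delta$ raises $\sigma^2(F,\omega)$ by at least $2w^2\Delta$.

**No other set is selected.** Suppose that $F'\ne F$ and $a(F',\omega)\ge0$. The difference $\Delta=\mu(F,\omega)-\mu(F',\omega)$ is positive and at least $\rho\lambda q+17\xi jw^2$. For large $N$ we have $\rho\tau\le w^2$, and so
$$\sigma^2(F',\omega)-\sigma^2(F,\omega)\le q\rho^2\tau\lambda+10\xi jw^4\le w^2\Delta.$$
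Since $\mu(F',\omega)>-1/4$, some $\omega'\in(\omega,2)$ has $\mu(F,\omega')=\mu(F',\omega)$. By $(\ast)$, the relay $(F,\omega')$ has strictly larger variance. Thus $(F',\omega)$ does not maximize $a$.

**Probes are selected before time $T$.** Here $j=0$ and, almost surely, $M(F)<0$. Since $\beta w<1/2$,
$$a(F,\omega)<\beta w\sqrt{1+\omega^2}-\frac{\omega-1}2\le\beta\tau.$$
An unevaluated probe is therefore selected.

**Relays are selected afterwards.** Now $\mu(F,1)>34jw^2$ and $\sigma^2(F,1)\ge\tau^2-9jw^4$. By $(\ast)$, the relay with set $F$ and mean zero has variance greater than $\tau^2$. It beats every probe, which completes the induction.

After $N$ evaluations, $jw^2=10^{-3}+o(1)$. Hence $\mu(x^*)=-0.005+\Sigma_1>0$, whereas $f(x^*)<-0.004$. ∎

## A.5 Proof of Theorem 4.6

**Upper bound.** We use the notation of Appendix A.1. Integration by parts gives $\mathbb E\psi(\eta)=0$, $\mathbb E\eta\psi(\eta)=1$ and $\mathbb E\psi'(\eta)=J$. Thus $\mathbb E(\psi(\eta)-\eta)^2=J-1$ and $L\ge J\ge1$. Equality $J=1$ forces Gaussian noise.

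Condition on the data, and let $\vartheta$ represent $f[\cdot]$ on the span of $\phi_x,\phi_1,\dots,\phi_n$. Its true posterior density is proportional to $e^{-U}$, where
$$U(\vartheta)=\tfrac12\|\vartheta\|^2-\sum_t\log p(y_t-\langle\vartheta,\phi_t\rangle).$$
We have $\nabla U=\vartheta-\sum_t\psi(\eta_t)\phi_t$ and $\nabla^2U\preceq LV_n$.

Since $p$ is bounded and $\psi$ grows at most linearly, integration by parts has no boundary term. It gives
$$\mathbb E[\langle u,\nabla U\rangle^2\mid\text{data}]=\mathbb E[\langle u,\nabla^2U\,u\rangle\mid\text{data}]\le L.$$
By (1),
$$Z(x)=\langle u,\nabla U\rangle+\sum_t(\psi(\eta_t)-\eta_t)\langle u,\phi_t\rangle.$$
Lemma A.1 and the triangle inequality prove the bound.

**Lower bound.** Fix $M>1$ and put
$$\tau^2=2(1-1/M)\gamma/n,\qquad m=\lceil M/\tau^2\rceil=o(n),\qquad D=n-m.$$
Use $D$ probes, a target with value $\tau\theta_0$, and a relay with value $\tau(M\theta_0+\langle\theta,u\rangle)$ for each unit vector $u\in\mathbb R^D$. Separating the rank-one contribution of $\theta_0$ gives, for large $\gamma$,
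$$\gamma_n\le\tfrac12\log(1+nM^2\tau^2)+n\tau^2/2\le\gamma.$$

Evaluate the probes, and put $\mathbf g=\mathbb E[\theta\mid y_1,\dots,y_D]-\hat\theta$. By (5), $\mathbb E\|\mathbf g\|^2=D\tau^2(J_\tau-v)$. Now evaluate the relay with $u=\mathbf g/\|\mathbf g\|$ a total of $m$ times.

Put $s=v+1/(m\tau^2)\le1+1/M$. The surrogate variance of $\theta_0$ is $s/(M^2+s)$. Given the probes, the true conditional mean of $\hat\theta_0-\theta_0$ is $M\|\mathbf g\|/(M^2+s)$. Jensen's inequality gives
$$\mathbb EZ(x^*)^2\ge\frac{M^2}{(M^2+s)s}\,D\tau^2(J_\tau-v).$$
Fisher information is lower semicontinuous under weak convergence, so $\liminf_{\tau\to0}J_\tau\ge J$. Let $\gamma\to\infty$ with $\gamma/n\to0$, and then let $M\to\infty$. This gives the lower bound $(2-o(1))(J-1)\gamma$. ∎
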